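\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\dataset}{\boldsymbol{\omega}}
\newcommand{\privSub}{\texttt{PrivSub}}
\newcommand{\Mfull}{\mathcal{M}_{\mathrm{full}}}
\newcommand{\Msub}{\mathcal{M}_{\mathrm{sub}}}
\newcommand{\Ut}{\widetilde{U}^{T}_{n,m}}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Consistency of Private Subsampling\\
Under Minimal Distributional Assumptions}
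\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shoham, Shenfeld, Velner-Harris and Ligett construct differentially private confidence intervals by running a private estimator on random subsamples. Their main theorem says that the resulting empirical CDF converges to the limiting distribution of the statistic. We give a short proof of this theorem under the same assumptions. The first moment of the empirical CDF is the CDF of one replicate, and its second moment is, up to a vanishing term, the CDF of the maximum of two replicates. Slutsky's lemma therefore removes the privacy noise and the estimated center together, and what remains follows from the variance of a binomial random variable. The proof uses no non-private subsampling theorem, no U-statistics, and no exponential inequality.
\end{abstract}

\section{Introduction and related work}\label{sec:intro}

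To build a confidence interval (CI) around an estimator, one needs to know how its error is distributed. Subsampling \cite{PR94,PRW99} learns this distribution from the data. It recomputes the estimator on subsets of $m$ out of the $n$ records and rescales the results. The method needs little more than the existence of a limiting distribution, which does not have to be normal.

\textbf{Differential privacy}\quad
Small random subsets are also useful under differential privacy (DP) \cite{DMNS06}, since any given record is unlikely to belong to one. Shoham, Shenfeld, Velner-Harris and Ligett \cite{SSVL25} exploit this in their algorithm \privSub, which calls a private estimator on the full dataset and on $T$ random subsets. Its privacy follows from standard amplification and composition bounds. Their main result \cite[Theorem~3.3]{SSVL25} concerns accuracy: the empirical CDF of the $T$ private replicates is consistent. Pandey et al.\ \cite{PSLM26} study a different algorithm, which perturbs the final quantile rather than each replicate, and base its accuracy on classical resampling validity.

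The proof in \cite{SSVL25}, together with the results it invokes, passes through three auxiliary random CDFs. The private empirical CDF is first bracketed between shifts of its non-private counterpart. The Dvoretzky--Kiefer--Wolfowitz (DKW) inequality compares that counterpart with the average over all $\binom nm$ subsets \cite[Corollary~2.4.1]{PRW99}. A second bracketing replaces the estimated center by the true parameter. This yields a U-statistic, which is controlled by Hoeffding's inequality \cite[Theorem~2.2.1]{PRW99}.

Parts of this chain have known alternatives. A variance bound for the U-statistic can replace the exponential one; see, e.g., the proof of Theorem~7 in \cite{TNP17}. One can also average the DKW inequality over partitions of the data into blocks \cite{RS12}, and this works for randomized statistics as well (\cite[Appendix~C.1]{GS23}, \cite[Lemma~2]{GVW26}). With these shortcuts, three tasks remain. One conditions on the data to separate out the Monte Carlo error, proves concentration of the average over all subsets, and brackets a random CDF evaluated at a randomly shifted point.

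\textbf{Our approach}\quad
We compute two unconditional moments of the CDF that the algorithm actually produces. This turns the theorem into a statement about two real random variables: one replicate, and the maximum of two. For real random variables, negligible errors can simply be dropped. It remains to see that two overlapping subsamples are nearly independent. For this, we replace the second subsample by an average over $\lfloor n/m\rfloor$ disjoint ones. The joint probability does not change, and the average is a binomial proportion, hence nearly constant.

Both devices go back to Hoeffding. He studied permutation distributions through pairs of replicates \cite{H52}. Chung and Romano \cite[Section~5]{CR13} develop that criterion along with a Slutsky theorem for randomization distributions, and B\"ucher and Kojadinovic \cite[Lemma~2.3]{BK17} state it for general resampling schemes. Xu, Zhang and Wu \cite[Theorem~3.5]{XZW14} use second moments to analyze subsampling of a particular quadratic statistic. Averaging over disjoint blocks is the idea behind Hoeffding's representation of U-statistics \cite[Section~5]{H63}. We use these ideas directly and do not invoke any of these results.

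\textbf{Contributions}\quad
The contribution is the short argument obtained by combining the two devices. It proves both the pointwise and the uniform part of the theorem of \cite{SSVL25} (Theorem~\ref{thm:main}), with no extra condition on $m$, $T$, the statistic, or the mechanisms. The two non-private theorems on which the original proof rests follow from the same argument (Remark~\ref{rem:nonprivate}). For completeness, we also derive the coverage guarantee (Corollary~\ref{cor:ci}).

\section{Preliminaries and notation}\label{sec:prelim}

We follow the notation of \cite{SSVL25}. The dataset $\dataset=(\omega_1,\dots,\omega_n)\sim P^{(n)}$ consists of independent records with a common law $P$. A real-valued statistic $\theta$, defined on datasets of every size, estimates a number $\theta^*$. Given positive scaling factors $\tau_n$, let
\[
U_n(x)=\prob\bigl(\tau_n(\theta(\dataset)-\theta^*)\le x\bigr).
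\]
Probabilities and expectations are over all randomness, and limits are as $n\to\infty$. For a CDF $V$, we write $A_n\dto V$ if $\prob(A_n\le x)\to V(x)$ at every continuity point $x$ of $V$. Convergence in probability is denoted by $\pto$. The only result we quote is the following textbook fact.

\begin{lemma}[Slutsky; see Theorem~2.7 and Lemma~2.8 in \cite{vdV98}]\label{lem:slutsky}
Let $A_n,A_n'$ be real random variables with $A_n\dto V$. If $A_n'-A_n\pto0$, then $A_n'\dto V$. If $c_n\to0$ are constants, then $c_nA_n\pto0$.
\end{lemma}

\subsection{Subsampling}

In the \emph{standard subsampling setting}, there is a CDF $U$ such that $U_n(x)\to U(x)$ at every continuity point of $U$, and the subsample size $m=m(n)\le n$ satisfies
\[
m\to\infty,\qquad m/n\to0,\qquad \tau_m/\tau_n\to0.
\]
For an $m$-element set $I\subseteq[n]$, let $\dataset(I)$ list the records indexed by $I$.\footnote{They may be listed by increasing index or in a fresh uniformly random order. The proof is the same for both conventions, and neither $\theta$ nor the mechanisms need be symmetric.} If $I$ is fixed, or is random and independent of the data, then $\dataset(I)\sim P^{(m)}$.

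\subsection{Private subsampling}

\privSub\ uses two randomized real-valued mechanisms, $\Mfull$ and $\Msub$, both of which may depend on $n$. It draws $T=T(n)$ uniformly random $m$-element sets $I_1,\dots,I_T\subseteq[n]$, independently of each other and of $\dataset$. With fresh randomness in each call, it computes
\[
\widetilde\theta=\Mfull(\dataset),\qquad
\widetilde\theta_i=\Msub(\dataset(I_i)),\qquad
Y_i=\tau_m(\widetilde\theta_i-\widetilde\theta).
\]
We call the $Y_i$ \emph{replicates}. Their empirical CDF is
\[
\Ut(x)=\frac1T\sum_{i=1}^T\ind\{Y_i\le x\}.
\]
Let $Y_{(1)}\le\dots\le Y_{(T)}$ be the sorted replicates. At level $\alpha\in(0,1)$, the algorithm returns
\begin{equation}\label{eq:ci}
\bigl[\,\widetilde\theta-Y_{(b)}/\tau_n,\ \widetilde\theta-Y_{(a)}/\tau_n\,\bigr],
\qquad a=\max(1,\lfloor \alpha T/2\rfloor),\quad b=\lceil(1-\alpha/2)T\rceil.
\end{equation}
This CI is \emph{asymptotically valid and tight} if it contains $\theta^*$ with probability tending to $1-\alpha$.

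\section{Accuracy of \privSub}\label{sec:accuracy}

The mechanisms enter the analysis through a single assumption.

\begin{definition}[Consistency; Definition~3.2 in \cite{SSVL25}]
$\Mfull$ is \emph{$\tau_n$-consistent} if $\tau_n(\Mfull(\dataset)-\theta(\dataset))\pto0$ for $\dataset\sim P^{(n)}$. Likewise, $\Msub$ is \emph{$\tau_m$-consistent} if $\tau_m(\Msub(\dataset')-\theta(\dataset'))\pto0$ for $\dataset'\sim P^{(m)}$.
\end{definition}

\begin{theorem}[Theorem~3.3 in \cite{SSVL25}]\label{thm:main}
In the standard subsampling setting, let $\Mfull$ be $\tau_n$-consistent, let $\Msub$ be $\tau_m$-consistent, and let $T\to\infty$. Then $\Ut(x)\pto U(x)$ at every continuity point $x$ of $U$. If $U$ is continuous, then $\sup_x|\Ut(x)-U(x)|\pto0$.
\end{theorem}

\begin{proof}
\textbf{Two moments.}
All pairs $(Y_i,Y_j)$ with $i\ne j$ have the same law, so
\begin{equation}\label{eq:moments}
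\begin{aligned}
\E\bigl[\Ut(x)\bigr]&=\prob(Y_1\le x),\\
\E\bigl[\Ut(x)^2\bigr]&=\tfrac1T\,\prob(Y_1\le x)+\bigl(1-\tfrac1T\bigr)\,\prob\bigl(\max(Y_1,Y_2)\le x\bigr).
\end{aligned}
\end{equation}
Write $U^2$ for the CDF $x\mapsto U(x)^2$. For the pointwise claim it suffices to show that
\begin{equation}\label{eq:goal}
Y_1\dto U\qquad\text{and}\qquad\max(Y_1,Y_2)\dto U^2,
\end{equation}
since \eqref{eq:moments} then gives $\E[(\Ut(x)-U(x))^2]\to0$ at every continuity point $x$ of $U$.

\smallskip\noindent\textbf{Removing the noise and the center.}
Let $W=\tau_n(\widetilde\theta-\theta^*)$. Consistency of $\Mfull$ and Slutsky's lemma give $W\dto U$. Put $X(I)=\tau_m(\theta(\dataset(I))-\theta^*)$ and $X_i=X(I_i)$. Since $\Msub$ is consistent and $\tau_m/\tau_n\to0$,
\[
Y_i-X_i=\tau_m\bigl(\widetilde\theta_i-\theta(\dataset(I_i))\bigr)-\frac{\tau_m}{\tau_n}\,W\pto0,\qquad i=1,2.
\]
Hence also $\max(Y_1,Y_2)-\max(X_1,X_2)\pto0$. By Slutsky's lemma, it suffices to prove \eqref{eq:goal} with $X_i$ in place of $Y_i$. The first limit holds because $X_1$ has CDF $U_m$ and $m\to\infty$.

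\smallskip\noindent\textbf{The maximum.}
Fix $x$ and let $k=\lfloor n/m\rfloor$. Independently of everything else, shuffle $[n]$ uniformly and cut off $k$ disjoint blocks $B_1,\dots,B_k$ of size $m$. Let $G$ be the fraction of blocks with $X(B_j)\le x$. Disjoint blocks hold independent records, so $kG\sim\mathrm{Binomial}(k,U_m(x))$. Each triple $(\dataset,I_1,B_j)$ has the same law as $(\dataset,I_1,I_2)$, so $\prob(X_1\le x,\,X_2\le x)=\E[\ind\{X_1\le x\}\,G]$. Therefore
\[
\bigl|\prob(\max(X_1,X_2)\le x)-U_m(x)^2\bigr|
=\bigl|\E\bigl[\ind\{X_1\le x\}\,(G-U_m(x))\bigr]\bigr|
\le\sqrt{\Var G}\le\frac1{2\sqrt k}\to0.
\]
This gives the second limit, and the pointwise claim follows.

\smallskip\noindent\textbf{Uniform convergence.}
We use P\'olya's standard grid argument. If $U$ is continuous, fix an integer $\ell\ge2$ and choose $x_1<\dots<x_{\ell-1}$ with $U(x_j)=j/\ell$. Since $\Ut$ and $U$ are both CDFs,
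\[
\sup_x\bigl|\Ut(x)-U(x)\bigr|\le\frac1\ell+\max_{j}\bigl|\Ut(x_j)-U(x_j)\bigr|.
\]
The maximum tends to $0$ in probability, and $\ell$ is arbitrary.
\end{proof}

The coverage guarantee follows by the usual inversion of CDFs, written out in Appendix~\ref{app:proofs}. Here a \emph{$\beta$-quantile} of $U$ is any $q$ with $U(q-)\le\beta\le U(q)$.

\begin{corollary}[Corollary~3.4 in \cite{SSVL25}]\label{cor:ci}
Under the assumptions of Theorem~\ref{thm:main}, suppose that no $\alpha/2$-quantile or $(1-\alpha/2)$-quantile of $U$ is a discontinuity of $U$. Then the interval \eqref{eq:ci} is asymptotically valid and tight.
\end{corollary}

\begin{remark}[The non-private theorems]\label{rem:nonprivate}
Taking $\Mfull=\Msub=\theta$ gives consistency of non-private subsampling with $T$ random subsets \cite[Theorem~2.3]{SSVL25}. For the non-private average over all $\binom nm$ subsets, the first two moments are exactly $\prob(Y_1\le x)$ and $\prob(\max(Y_1,Y_2)\le x)$. So the same proof also gives consistency of that average \cite[Theorem~2.2]{SSVL25}.
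\end{remark}

\section{Discussion}

Each assumption has one role in the proof. The condition $T\to\infty$ removes the diagonal term in \eqref{eq:moments}. Consistency of the mechanisms and $\tau_m/\tau_n\to0$ make $Y_i-X_i$ negligible. The condition $m\to\infty$ takes $U_m$ to $U$, and $m/n\to0$ supplies many disjoint blocks. The overlap of $I_1$ and $I_2$ never has to be examined, although its expected size $m^2/n$ may diverge.

Like the original theorem, the result is asymptotic, and it does not say how to choose $m$ and $T$ at a given sample size. For the coverage of resampling intervals when $T$ stays bounded, see Paul and Kuchibhotla \cite{PK26}.

\appendix

\section{Complementary claims and missing proofs}\label{app:proofs}

This appendix concerns only the CI. Nothing in it is needed for Theorem~\ref{thm:main}.

\begin{proof}[Proof of Corollary~\ref{cor:ci}]
Recall that $W=\tau_n(\widetilde\theta-\theta^*)\dto U$. The interval \eqref{eq:ci} contains $\theta^*$ exactly when $Y_{(a)}\le W\le Y_{(b)}$. Its coverage is therefore $\prob(W\le Y_{(b)})-\prob(W<Y_{(a)})$.

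Let $(r,\beta)$ be either $(a,\alpha/2)$ or $(b,1-\alpha/2)$, so that $r/T\to\beta$. The $\beta$-quantiles of $U$ form a compact interval $[q_-,q_+]$. Take continuity points $s<q_-$ and $t>q_+$ of $U$, so that $U(s)<\beta<U(t)$. By Theorem~\ref{thm:main}, with probability tending to one we have $\Ut(s)<r/T\le\Ut(t)$, that is, $s<Y_{(r)}\le t$. Hence
\[
U(s)-o(1)\le\prob(W<Y_{(r)})\le\prob(W\le Y_{(r)})\le U(t)+o(1).
\]
By assumption $U$ is continuous at $q_-$ and $q_+$, and so equals $\beta$ at both. Letting $s\uparrow q_-$ and $t\downarrow q_+$ through continuity points shows that both probabilities tend to $\beta$. The coverage thus tends to $(1-\alpha/2)-\alpha/2=1-\alpha$.
\end{proof}

\begin{remark}[Non-unique quantiles]
The statement in \cite{SSVL25} does not discuss non-unique quantiles. Under the hypotheses of Theorem~\ref{thm:main}, continuity at only the smallest quantiles would not suffice. Let $\beta=1-\alpha/2$, and let $P$ have density $1$ on $[-2,-2+\beta]$ and an atom of mass $\alpha/2$ at $0$. Take $\theta(\dataset)=\omega_1/\sqrt n$, $\theta^*=0$, $\tau_n=\sqrt n$, noiseless mechanisms, and $m=T=\lceil n^{1/4}\rceil$. Then $U$ is the CDF of $P$, and it is continuous at its smallest $\alpha/2$- and $\beta$-quantiles.

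Except with probability at most $T^2m/n\to0$, the first indices of the subsamples differ from each other and from $1$. Given this event, $W,X_1,\dots,X_T$ are independent with law $P$. The case $W<0$ contributes $1-\alpha+o(1)$ to the coverage, because $Y_{(a)}\pto-2+\alpha/2$ and $\prob(Y_{(b)}>s)\to1$ for every $s<-2+\beta$. When $W=0$ we have $Y_i=X_i$, and the interval covers exactly when fewer than $\lceil\beta T\rceil$ of the $X_i$ are negative. By the central limit theorem this has probability tending to $1/2$. The coverage therefore tends to $1-\alpha+\alpha/4$.
\end{remark}

\end{document}
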